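# The Exponential Cost of Gradient Leakage in Softmax Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient leakage attacks rebuild private data from the gradients shared during training. Li, Song, Wang and Yang studied them for softmax regression, a model of one attention row, with an input $A\in\mathbb R^{n\times d}$ of bounded Frobenius norm. They proposed a Newton attack and a defense by Laplace noise. We determine how much any attack can achieve in this model. Relative error $1$ is attained by outputting the zero matrix. We prove that any fixed relative error below $1$ requires $\exp(\Omega(n^{1/3}\log n))$ noisy gradients in the worst case. This holds for every bounded target, even if the attacker chooses the weights adaptively and with no bound on their size. For one-hot targets, with or without label smoothing, we give a matching attack. In fixed dimension, the logarithm of the number of gradients needed for relative error $\epsilon$ is
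$$\Theta\big(\min\{n,(n/\epsilon^2)^{1/3}\}\cdot\log(n/\epsilon)\big).$$
In polynomial dimension, our bounds on this logarithm differ by a factor $O(\log^{2/3}n)$. Both bounds come from a sharp estimate of how well $k$ power sums determine a vector in the unit ball.

## 1 Introduction

Transformers are often trained on data that its owners will not release. Federated learning keeps such data on the clients and sends only gradients to a server. The Deep Leakage from Gradients attack [ZLH19] showed that this can fail: the server searches for data with the observed gradient, and often finds the original.

Li, Song, Wang and Yang [LSWY23] analyzed this attack in the following model of attention, taken from [DLS23].

**Definition 1.1 (Softmax regression).** For a matrix $A\in\mathbb R^{n\times d}$, a target $b\in\mathbb R^n$ and a weight $x\in\mathbb R^d$, let
$$f(A,x):=\frac{\exp(Ax)}{\langle\exp(Ax),\mathbf 1_n\rangle},\qquad L_f(A,x):=\tfrac12\|f(A,x)-b\|_2^2,\qquad g(A,x):=\nabla_xL_f(A,x).$$

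They assume $\|A\|_F\le R$ and measure error in the Frobenius norm. Their attack theorem states that Newton's method, started near a minimizer of the gradient-matching loss, comes within $\epsilon$ of it in $O(\log(1/\epsilon))$ steps. Their defense adds Laplace noise of scale $\mathrm{poly}(n,d)\exp(O(R^2))$.

The attack theorem concerns optimization. It does not show that matching the gradient recovers the data, and one gradient has only $d$ entries against $nd$ unknowns. A server sees many gradients, however, and may choose the weights itself. We ask how many it needs, and to what precision. The answer is governed by
$$\kappa(\epsilon):=\min\{n,(n/\epsilon^2)^{1/3}\},$$
where $\epsilon R$ is the permitted error. Our contributions are as follows.

- **Attack (Theorem 4.3).** Let $r=\min\{d,\log_2n\}$. For one-hot or label-smoothed targets and noise of scale $\sigma R$, a total of $(1+\sigma^2)(nd/\epsilon)^{O(\kappa(\epsilon/r))}$ gradients suffices. The weights are small and fixed in advance.
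- **Defense (Theorem 5.3).** For every target with $\|b\|_\infty\le1$, every attack needs $\sigma^2(n/\epsilon)^{\Omega(\kappa(\epsilon))}$ gradients. We construct inputs that are far apart, but whose gradients differ by at most $R(\epsilon/n)^{\Omega(\kappa(\epsilon))}$ at *every* $x\in\mathbb R^d$. This holds even for $\epsilon=0.99$.

The exponent $1/3$ has a short explanation. Take $R=1$. Error $\epsilon$ corresponds to moving each row by $h=\epsilon/\sqrt n$. Gradients known to $k\log(n/\epsilon)$ digits reveal about $k$ moments of the rows. We hide a displacement of size $h$ from $k$ moments by using extra rows at about $k$ positions spaced $h$ apart. These rows have total squared norm about $k^3h^2$, so they fit in the unit ball up to $k\approx h^{-2/3}$.

The lower bound is a worst-case statement about noisy or finite-precision gradients. It does not imply differential privacy, and particular inputs may be much easier to recover. The upper bound counts gradients, not computation.

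## 2 Related Work

**Gradient Leakage.** Attacks on transformers exploit the algebra of attention gradients [LZZ+22, PDB+24, KPDV26], and a server that alters the model can extract more [FGC+22]. Wang, Lee and Lei [WLL23] prove recovery for random two-layer networks.

The closest lower bounds are those of Liu, Wang, Chen and Lei [LWCL24], who use the Cramér–Rao inequality to bound the error below by a multiple of the noise level; see also [CGL24]. Cairney-Leeming, Bombari and Mondelli [CBM26] show that reconstruction of one sample becomes possible when the privacy budget reaches the order of the dimension. A privacy budget grows linearly with the number of rounds, so bounds of that kind cover polynomially many rounds. In our lower bound the error stays near its trivial value for exponentially many.

**Moment Matching.** Kong and Valiant [KV17] show that $k$ moments determine a distribution on $[-1,1]$ to Wasserstein distance $\Theta(1/k)$. Related comparison theorems and examples appear in [RW19, WY20, JMSS23]. Used as a column of $A$, the Kong–Valiant example matches $O(1/\epsilon)$ moments at relative distance $\epsilon$, a number that does not grow with $n$. Ours matches $\Omega(\kappa(\epsilon))$ moments, together with the moments weighted by an arbitrary target.

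Our upper bound treats the few large rows separately. This idea, called deflation, is combined with moment matching for spectral densities in [BJM+24], and a similar balance gives the cube root in [BCW22]. Those works use matrix-vector products. We carry out deflation through a polynomial partition of unity, which gives a quadratic transport bound in any dimension from approximate moments alone.

**Equal-Weight Quadrature.** Moving points until their moments take prescribed values, with the help of a Marcinkiewicz–Zygmund inequality, is the method behind optimal spherical designs [BRV13]; see [GP15] for weighted quadrature on the interval and circle. We use a localized, two-component version. The exact solution comes from the standard variational proof of the Lyusternik–Graves theorem [Iof00].

## 3 Preliminary

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, and $e_i$ for the standard basis vectors. The rows of $A$ and $\widetilde A$ are $a_i$ and $\widetilde a_i$. A matrix is *centered* if its rows sum to zero. The letters $C,c$ denote positive constants that may change between occurrences and are absolute unless stated otherwise. Numbered constants are fixed.

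### 3.2 Problem Definitions

Since $g(RA,x/R)=R\,g(A,x)$, we take $R=1$. An *input* is a matrix with $\|A\|_F\le1$.

Adding one vector to every row leaves $g$ unchanged, as does permuting rows with equal targets. We allow the attacker any translation and any permutation.

**Definition 3.1 (Reconstruction error).** With $\Pi$ ranging over permutation matrices and $v$ over $\mathbb R^d$, let
$$\operatorname{dist}(A,\widetilde A):=\min_{\Pi,v}\|A-\Pi\widetilde A-\mathbf 1_nv^\top\|_F .$$

This is a pseudometric, and it is at most $\|A-\widetilde A\|_F$.

**Definition 3.2 (Attack).** An attack with $T$ gradients knows $b$ and $\sigma>0$, and may be randomized. In round $t\in[T]$ it chooses $x_t\in\mathbb R^d$ based on the past. It then receives $g(A,x_t)+\xi_t$, where all noise coordinates are independent $\mathrm{Laplace}(0,\sigma)$ variables. Finally it outputs a matrix $\widehat A$.

The attack is *$\epsilon$-accurate* if $\Pr[\operatorname{dist}(\widehat A,A)\le\epsilon]\ge2/3$ for every input $A$. Let $T^*(\epsilon)$ be the least $T$ for which such an attack exists.

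**Definition 3.3 (Label target).** A label target is a vector $b=\lambda e_y+(1-\lambda)\mathbf 1_n/n$ with $y\in[n]$ and $\lambda\in[0,1]$.

## 4 Recovering Data from Noisy Gradients

Section 4.1 passes from gradients to moments, and Section 4.2 from moments to rows. Section 4.3 states the resulting attack.

### 4.1 Gradients Determine Moments

On a line through the origin, the loss relates the moment generating function of the rows at $2z$ to its value at $z$. Near zero, this relation is a contraction.

**Lemma 4.1 (Informal version of Lemma B.1).** For a label target, two centered inputs whose gradients agree to within $\delta$ near the origin have $j$-th directional moments that agree to within $nC^{j+1}j!\,(n\delta)^c$.

### 4.2 Moments Determine Rows

An input has at most $k$ rows of norm above $k^{-1/2}$. A polynomial of degree $O(k)$ can vanish on them and still resolve the other rows at scale $k^{-3/2}$.

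**Lemma 4.2 (Informal version of Lemma C.2).** Let $n^{1/3}\le k\le n$. Two inputs in dimension $r\le n^{1/10}$ whose moments of degree $O(k)$ agree to within $n^{-Ck}$ are at distance $O(r\sqrt{n/k^3})$.

### 4.3 Main Result

**Theorem 4.3 (Upper bound).** Let $n\ge2$, $d\ge1$, $\epsilon\in(0,1)$ and $r=\min\{d,\log_2n\}$. Let $b$ be a label target.

- **Part 1.** If inputs $A,\widetilde A$ satisfy $\|g(A,x)-g(\widetilde A,x)\|_2\le(\epsilon/(nd))^{C\kappa(\epsilon/r)}$ for all $\|x\|_2\le1/2$, then $\operatorname{dist}(A,\widetilde A)\le\epsilon$.
- **Part 2.** $T^*(\epsilon)\le(1+\sigma^2)(nd/\epsilon)^{C\kappa(\epsilon/r)}$.

The proof is in Appendix D.

**Remark 4.4.** Some condition on $b$ is necessary. Let $n\ge3$ be odd, and take $b_i=(-1)^{i-1}/2$ and $a_i=(i-1)v$ for any $v\in\mathbb R^d$. With $t=e^{\langle v,x\rangle}$, the identity
$$\sum_{i=0}^{n-1}t^{2i}=\Big(\sum_{i=0}^{n-1}t^i\Big)\Big(\sum_{i=0}^{n-1}(-t)^i\Big)$$
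gives $\frac12\|f\|_2^2=\langle b,f\rangle$. So the gradient vanishes for all $v$ and $x$.

## 5 Protection by Laplacian Noise

The hard inputs have one nonzero column, with three kinds of nonzero entries. *Secret* rows carry the difference between the inputs. *Guard* rows (Section 5.1) cancel its effect on the moments. Two *anchor* rows (Section 5.2) make large weights useless. Section 5.3 states the lower bound.

### 5.1 Guard Rows Cancel Moments

Suppose the secret entries lie in $[-1,1]$. We place about $1+D/(1+|j|)^4$ guards at distance $O(1+|j|)$ from the origin, for each $|j|\le O(k)$.

**Lemma 5.1 (Informal version of Lemma E.2).** A change of size $D$ in the secret rows can be cancelled exactly in the first $k$ power sums, both plain and weighted by $b$. This takes $O(k+D)$ guards of total squared norm $O(k^3+D)$.

### 5.2 Anchor Rows Neutralize Large Weights

Matching moments controls the gradient only for moderate weights. For large weights, the softmax concentrates on the extreme rows, so we give all hard inputs the same extreme rows $\pm\omega$.

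**Lemma 5.2 (Informal version of Lemma F.1).** If all other entries lie in $[-\varrho,\varrho]$ and the first $k$ plain and weighted power sums match, then the gradients differ by $O(n(2\varrho/\omega)^k)$ at every weight.

### 5.3 Main Result

**Theorem 5.3 (Lower bound).** For every $\epsilon_0\in(0,1)$ there are $c>0$ and $n_0$, depending only on $\epsilon_0$, with the following property. Let $n\ge n_0$, $d\ge1$, $0<\epsilon\le\epsilon_0$ and $\|b\|_\infty\le1$.

- **Part 1.** There are inputs $A_1,\dots,A_J$ such that no matrix is within distance $\epsilon$ of more than half of them, and
$$\|g(A_l,x)-g(A_1,x)\|_2\le(\epsilon/n)^{c\kappa(\epsilon)}\qquad\text{for all }l\in[J]\text{ and all }x\in\mathbb R^d.$$
- **Part 2.** $T^*(\epsilon)\ge\sigma^2(n/\epsilon)^{c\kappa(\epsilon)}$ for every $\sigma>0$.

The proof is in Appendix F. For fixed $\epsilon$, Part 2 shows that noise of scale $\exp(-\Omega(n^{1/3}\log n))$ already rules out an $\epsilon$-accurate attack for $\exp(\Omega(n^{1/3}\log n))$ rounds.

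For $\epsilon$ below an absolute constant, the proof has $J=2$ and $\|A_1-A_2\|_F\le C\epsilon$. The bound therefore also holds for attacks that are given an initial point within $C\epsilon$ of the input.

Combining Theorems 4.3 and 5.3 gives the rate.

**Corollary 5.4.** Fix $\sigma>0$ and $\epsilon_0<1$. Let $b$ be a label target, let $\epsilon\le\epsilon_0$, and let $n$ be large. For fixed $d$,
$$\log T^*(\epsilon)=\Theta\big(\kappa(\epsilon)\log(n/\epsilon)\big).$$
For $d\le\mathrm{poly}(n)$, the lower bound is the same, and the upper bound is larger by a factor $O(\log^{2/3}n)$. That factor is absent when $\epsilon\le1/n$.

The proofs also settle the underlying question about power sums.

**Corollary 5.5.** Let $n$ be large and $1\le k\le cn$. Among pairs of sorted vectors in the unit ball of $\mathbb R^n$ with the same first $k$ power sums, the largest Euclidean distance is $\Theta(\min\{1,\sqrt{n/k^3}\})$.

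## 6 Conclusion

For softmax regression with a label target in fixed dimension, worst-case reconstruction to any fixed relative error below $1$ takes $\exp(\Theta(n^{1/3}\log n))$ noisy gradients. Adaptive or very large weights change at most the constant in the exponent. We leave open whether the factor $\log^{2/3}n$ is needed in high dimension, and whether the upper bound holds for every probability vector $b$.

# Appendix

**Roadmap.** Appendix A collects standard facts. Appendices B and C prove the two steps of the attack, and Appendix D combines them. Appendix E constructs the guard rows. Appendix F proves the lower bound.

## A Preliminary

**Fact A.1 (Bernstein, Nikolskii and Jackson; see [DL93]).** Let $N\ge1$. A real trigonometric polynomial $U$ of degree at most $N$ satisfies, with norms on $[-\pi,\pi]$,
$$\|U'\|_1\le N\|U\|_1,\qquad\|U'\|_\infty\le N\|U\|_\infty,\qquad\|U\|_\infty\le N\|U\|_1.$$
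There is also a nonnegative trigonometric polynomial $\varphi$ of degree at most $N$ with mean $1$ and $\int_{-\pi}^\pi\theta^2\varphi(\theta)\,d\theta\le C/N^2$.

**Fact A.2 (Two-constants theorem on half-discs; [Ran95, §4.3]).** There is an absolute $c\in(0,1)$ with the following property. Let $0\le\tau\le1\le H$. An analytic function bounded by $H$ on $|z|\le1/2$ and by $\tau$ on $[-1/2,1/2]$ is bounded by $H\tau^c$ on $|z|\le1/4$.

**Fact A.3 (Johnson–Lindenstrauss; [DG03]).** For any $N\ge2$ points in $\mathbb R^d$ there is a linear map $Q$ into dimension at most $\min\{d,C\log N\}$, with operator norm at most $\sqrt d$, that multiplies each pairwise distance by a factor in $[1/2,1]$.

**Definition A.4.** For two inputs $A,\widetilde A$ and a function $P$, put $\Lambda(P):=\sum_iP(a_i)-\sum_iP(\widetilde a_i)$. The inputs are *$(K,\delta)$-close* if $|\Lambda(P)|\le\delta$ for every monomial $P$ of degree at most $K$.

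Let $|P|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative. For $(K,\delta)$-close inputs, $|\Lambda(P)|\le\delta|P|_1$ whenever $\deg P\le K$.

**Fact A.5 (Polarization).** Let $\mathcal U_K:=\{v/\|v\|_2: v\in\mathbb Z_{\ge0}^d,\ 1\le\|v\|_1\le K\}$, so that $|\mathcal U_K|\le(d+1)^K$. If $|\Lambda(\langle\cdot,u\rangle^j)|\le\delta$ for all $u\in\mathcal U_K$ and $j\le K$, then the inputs are $(K,(2e)^K\delta)$-close.

*Proof.* Apply $\Lambda$ to the identity $j!\,x_{i_1}\cdots x_{i_j}=\sum_{S\subseteq[j]}(-1)^{j-|S|}(\sum_{l\in S}x_{i_l})^j$. Each term contributes at most $j^j\delta$, and $2^jj^j/j!\le(2e)^j$. ∎

## B From Gradients to Moments

**Lemma B.1 (Formal version of Lemma 4.1).** Let $b$ be a label target, let $A,\widetilde A$ be centered inputs, and let $u$ be a unit vector.

- **Part 1.** The function $t\mapsto\langle g(A,tu),u\rangle$ is $C$-Lipschitz on $[-1/2,1/2]$.
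- **Part 2.** If $|\langle g(A,tu)-g(\widetilde A,tu),u\rangle|\le\delta\le1/n$ for all $|t|\le1/2$, then $|\Lambda(\langle\cdot,u\rangle^j)|\le nC^{j+1}j!\,(n\delta)^c$ for all $j\ge0$.

*Proof.* Put $\alpha_i=\langle a_i,u\rangle$, so that $\sum_i\alpha_i=0$ and $\sum_i\alpha_i^2\le1$. For complex $z$, define
$$M(z)=\frac1n\sum_ie^{\alpha_iz},\qquad B(z)=\lambda e^{\alpha_yz},\qquad F(z)=\frac{M(2z)}{2M(z)^2}-\frac{B(z)}{M(z)}.$$
Define $\widetilde M,\widetilde B,\widetilde F$ in the same way from $\widetilde A$. Expanding the square shows that $nL_f(A,tu)-F(t)$ is constant in $t$. Hence
$$F'(t)=n\langle g(A,tu),u\rangle,\qquad F(0)=\tfrac12-\lambda,\qquad F'(0)=-\lambda\alpha_y.$$
For $|z|\le1$ we have $|M(z)-1|\le\frac1n\sum_i|e^{\alpha_iz}-1-\alpha_iz|\le|z|^2$. So $F$ is analytic and bounded by an absolute constant on $|z|\le3/4$.

**Proof of Part 1.** Cauchy's estimate bounds $F''$ on $[-1/2,1/2]$.

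**Proof of Part 2.** Integrating the hypothesis gives $|F-\widetilde F|\le n\delta$ on $[-1/2,1/2]$. By Fact A.2, $|F-\widetilde F|\le C(n\delta)^c$ on $|z|\le1/4$. The hypothesis at $t=0$ gives $\lambda|\alpha_y-\widetilde\alpha_y|\le n\delta$, so $|B-\widetilde B|\le n\delta$ on the same disc.

Let $\Delta=M-\widetilde M$. Subtracting the identity $M(2z)=2FM^2+2BM$ for the two inputs gives
$$\Delta(2z)=\Xi(z)\Delta(z)+2(F-\widetilde F)\widetilde M^2+2(B-\widetilde B)\widetilde M,\qquad\Xi:=2F(M+\widetilde M)+2B.$$
The function $\Xi$ is analytic and bounded by an absolute constant on $|z|\le3/4$, and $\Xi(0)=2-2\lambda\in[0,2]$. Thus $|\Xi|\le3$ on $|z|\le\rho$ for an absolute $\rho\in(0,1/4]$.

Both inputs are centered, so $\Delta(0)=\Delta'(0)=0$. Therefore
$$\max_{|z|\le2\rho}|\Delta|\le3\max_{|z|\le\rho}|\Delta|+C(n\delta)^c\le\tfrac34\max_{|z|\le2\rho}|\Delta|+C(n\delta)^c,$$
where the second step is the maximum principle for $\Delta(z)/z^2$. Hence $|\Delta|\le C(n\delta)^c$ on $|z|\le2\rho$. Since $\Lambda(\langle\cdot,u\rangle^j)=n\Delta^{(j)}(0)$, Cauchy's estimate finishes the proof. ∎

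## C From Moments to Rows

### C.1 A Polynomial Partition of Unity

**Lemma C.1.** Suppose that

- $S$ is the list of the $2n$ rows of two inputs in dimension $r$;
- $k\ge2$ is an integer and $\varrho_j=2^j/\sqrt k$;
- $j_*$ is the least index with $\varrho_{j_*}>1$.

Then there are polynomials $w_0,\dots,w_{j_*}$ of degree at most $10k$, with $|w_j|_1\le(2kr)^{Ck}$, that satisfy the following at every $x\in S$.

- **Part 1.** The numbers $w_j(x)$ are nonnegative and sum to $1$. If $\|x\|_2\ge\varrho_j$, then $w_j(x)=0$.
- **Part 2.** $\sum_jw_j(x)\varrho_j^2\le1/k+27\|x\|_2^2$.

*Proof.* Let $O_j$ be the list of $z\in S$ with $\|z\|_2\ge\varrho_j$. The squared norms in $S$ sum to at most $2$, so $|O_j|\le2k$. Put
$$q_j(s)=\prod_{z\in O_j}\big(1-s/\|z\|_2^2\big),$$
and let $p_j$ be the Taylor polynomial of $1/q_j$ at $0$ of degree $2k+1$. Define
$$\chi_j(x)=(q_jp_j)(\|x\|_2^2),\qquad w_0=\chi_0,\qquad w_j=\chi_j-\chi_{j-1}\quad(j\ge1).$$

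The degree is at most $8k+2$. Since $\|z\|_2^{-2}\le k$ on $O_j$, we have $|q_j|_1\le(1+k)^{2k}$, and the $l$-th coefficient of $p_j$ is at most $2^{l+2k}k^l$. Substituting $s=\|x\|_2^2$ multiplies the coefficient norm by at most $r^{4k+1}$. This gives the bound on $|w_j|_1$.

**Proof of Part 1.** If $x\in S$ and $\|x\|_2\ge\varrho_j$, then $x\in O_j$, so $\chi_j(x)=0$.

If $\|x\|_2<\varrho_j$, put $\theta_z=\|x\|_2^2/\|z\|_2^2<1$ for $z\in O_j$. Let $G_z$ be independent variables with $\Pr[G_z=l]=(1-\theta_z)\theta_z^l$ for integers $l\ge0$. Expanding $1/q_j$ as a product of geometric series gives
$$\chi_j(x)=\Pr\Big[\sum_{z\in O_j}G_z\le2k+1\Big].$$
The lists $O_j$ decrease with $j$, and $O_{j_*}$ is empty. Hence $0\le\chi_0\le\dots\le\chi_{j_*}=1$ on $S$, which proves Part 1.

**Proof of Part 2.** If $x=0$, then $w_0(x)=1$ and the claim holds. Suppose $0<\|x\|_2\le\varrho_j/2$, and put $\zeta=\varrho_j^2/(2\|x\|_2^2)\ge2$. Then $\zeta\theta_z\le1/2$, so $\mathbb E\,\zeta^{G_z}\le2$. Markov's inequality gives
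$$1-\chi_j(x)\le2^{2k}\zeta^{-2k-2}\le\zeta^{-2}=4\|x\|_2^4/\varrho_j^4.$$
Since $w_{j+1}\le1-\chi_j$ and $\varrho_{j+1}=2\varrho_j$,
$$\sum_jw_j(x)\varrho_j^2\le\frac1k+\sum_{\varrho_j<2\|x\|_2}4\varrho_j^2+\sum_{\varrho_j\ge2\|x\|_2}\frac{16\|x\|_2^4}{\varrho_j^2}\le\frac1k+\Big(\frac{64}3+\frac{16}3\Big)\|x\|_2^2.\qquad∎$$

### C.2 The Transport Bound

**Lemma C.2 (Formal version of Lemma 4.2).** Suppose that

- $n$ exceeds an absolute constant and $r\le n^{1/10}$;
- $k$ is an integer with $n^{1/3}\le k\le n$;
- $A,\widetilde A\in\mathbb R^{n\times r}$ are $(11k,n^{-C_0k})$-close inputs, for a sufficiently large absolute $C_0$.

Then $\min_\Pi\|A-\Pi\widetilde A\|_F\le Cr\sqrt{n/k^3}$.

*Proof.* We blur the rows of both inputs and couple the results.

**Step 1: Blurring.** Take $w_j,\varrho_j$ from Lemma C.1. Let $\mathbb T_j=\mathbb R^r/(4\varrho_j\mathbb Z)^r$, with its flat metric and uniform probability measure. Put $N=\lfloor k/(12\sqrt r)\rfloor\ge1$. A product of $r$ rescaled kernels from Fact A.1 is a probability density $\varphi_j$ on $\mathbb T_j$ with second moment at most
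$$Cr\varrho_j^2/N^2\le Cr^2\varrho_j^2/k^2.$$
Its frequencies $\nu$ lie in $\frac{\pi}{2\varrho_j}\{-N,\dots,N\}^r$, so $\varrho_j\|\nu\|_2\le\pi k/24\le k/e^2$.

Choose a uniformly random row $a$ of $A$. Then choose $j$ with probability $w_j(a)$, and $Y\in\mathbb T_j$ with density $\varphi_j(Y-a)$. Generate $(\widetilde a,\widetilde j,\widetilde Y)$ from $\widetilde A$ in the same way.

**Step 2: The blurred laws are close.** On $\mathbb T_j$, the Fourier coefficients of the two densities at $\nu$ differ by at most $\frac1n|\Lambda(w_je^{-\mathrm i\langle\nu,\cdot\rangle})|$. Let $P_\nu$ be the Taylor polynomial of degree $k-1$ of this exponential.

On rows where $w_j\ne0$, the Taylor remainder is at most $(k/e^2)^k/k!\le e^{-k}$. Also $\|\nu\|_1\le n^2$, so $w_jP_\nu$ has degree at most $11k$ and coefficient norm at most $n^{Ck}$. The Fourier coefficients therefore differ by at most
$$2e^{-k}+n^{Ck}n^{-C_0k}\le3e^{-k}.$$
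Hence the total variation distance $\tau$ between $(j,Y)$ and $(\widetilde j,\widetilde Y)$ satisfies
$$\tau\le3(j_*+1)(2N+1)^re^{-k}\le e^{-k/2},$$
where the second step uses $r\le n^{1/10}$ and $n^{1/3}\le k\le n$.

**Step 3: Coupling.** Couple the experiments so that $(j,Y)=(\widetilde j,\widetilde Y)$ with probability $1-\tau$. On this event both rows have norm below $\varrho_j$, so their Euclidean distance equals their distance in $\mathbb T_j$. Off this event their distance is at most $2$. Thus
$$\mathbb E\|a-\widetilde a\|_2^2\le\frac{Cr^2}{k^2}\Big(\frac1k+\frac{27}n\Big)+4\tau\le\frac{Cr^2}{k^3},$$
where the first step uses the triangle inequality through $Y$ and Part 2 of Lemma C.1, and the second uses $k\le n$.

The joint law of the two row indices is $1/n$ times a doubly stochastic matrix. By Birkhoff's theorem, some permutation has total squared cost at most $Cr^2n/k^3$. ∎

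### C.3 High Accuracy

For very small $\epsilon$ we use the classical continuity of polynomial roots.

**Lemma C.3.** Let $n\ge2$ and $\epsilon\in(0,1)$. If two inputs are $(n,\delta)$-close with $\delta=(\epsilon/(nd))^{Cn}$, for a sufficiently large $C$, then their distance is at most $\epsilon$.

*Proof.* Let $u$ be uniform in $[-1,1]^d$. For fixed $v$, we have $\Pr[|\langle u,v\rangle|<t\|v\|_\infty]\le t$. Take $t=1/(2n^2)$ and a union bound over the differences $a_i-\widetilde a_j$. For some $u$, the numbers $\alpha_i=\langle u,a_i\rangle/d$ and $\widetilde\alpha_j=\langle u,\widetilde a_j\rangle/d$ then satisfy
$$\|a_i-\widetilde a_j\|_2\le2n^2d^{3/2}|\alpha_i-\widetilde\alpha_j|\qquad\text{for all }i,j.$$
They lie in $[-1,1]$, and $\Delta_j:=\sum_i(\alpha_i^j-\widetilde\alpha_i^j)$ has $|\Delta_j|\le\delta$ for $j\le n$. As formal power series,
$$\prod_i(1-\widetilde\alpha_iw)=\prod_i(1-\alpha_iw)\cdot\exp\Big(\sum_{j\ge1}\Delta_jw^j/j\Big).$$
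Only $j\le n$ affects the coefficients up to $w^n$. So the coefficients of the two products differ by at most $2^n(e^{n\delta}-1)\le2^{n+1}n\delta$ in total.

Put $\rho=\epsilon/(4n^4d^2)$. On $|z|\le2$, the polynomials $\prod_i(z-\alpha_i)$ and $\prod_i(z-\widetilde\alpha_i)$ differ by at most $4^{n+1}n\delta<\rho^n$. The first has modulus at least $\rho^n$ on the boundary of the union of the discs $|z-\alpha_i|<\rho$. By Rouché's theorem, each component of this union contains equally many roots of both. So the roots can be matched within $2n\rho$, and the distance is at most $\sqrt n\cdot2n^2d^{3/2}\cdot2n\rho\le\epsilon$. ∎

## D Main Result of Attack

*Proof of Theorem 4.3.* We first find an integer $K\le C\kappa(\epsilon/r)$ such that
$$\big(K,(\epsilon/(nd))^{CK}\big)\text{-close inputs are at distance at most }\epsilon.\tag{1}$$
Let $k=\lceil C'(r^2n/\epsilon^2)^{1/3}\rceil$ for a large absolute $C'$. If $k>n$, or if $n$ is below an absolute constant, take $K=n$ and use Lemma C.3.

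Otherwise take $K=11k$, and apply Fact A.3 to the $2n$ rows and the origin. The images form two inputs in dimension at most $Cr\le n^{1/10}$. Each row of $Q$ has $\ell_1$ norm at most $d$, so the closeness parameter grows by a factor at most $d^K$. Lemma C.2 matches the images with error $Cr\sqrt{n/k^3}\le\epsilon/2$. The same permutation matches the original rows with error at most $\epsilon$. This proves (1).

Centering an input changes neither its gradients nor its distances, and does not increase its norm. Put $\delta=(\epsilon/(nd))^{C''K}$ for a large absolute $C''$. Since $K\le11n$, Part 2 of Lemma B.1, Fact A.5 and (1) show that $\operatorname{dist}(A,\widetilde A)\le\epsilon$ whenever
$$|\langle g(A,tu)-g(\widetilde A,tu),u\rangle|\le\delta\qquad\text{for all }u\in\mathcal U_K,\ |t|\le1/2.\tag{2}$$

**Proof of Part 1.** The hypothesis implies (2).

**Proof of Part 2.** Choose a grid of spacing at most $c\delta$ in $[-1/2,1/2]$. There are $N\le C(d+1)^K/\delta$ pairs $(t,u)$ with $t$ in the grid and $u\in\mathcal U_K$. Query each $tu$ exactly $\lceil96\sigma^2N/\delta^2\rceil$ times, and average the inner products of the answers with $u$.

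Each inner product has variance $2\sigma^2$. By Chebyshev's inequality and a union bound, all averages are within $\delta/4$ of their means with probability at least $2/3$. Output any input $\widehat A$ whose values $\langle g(\widehat A,tu),u\rangle$ are all within $\delta/4$ of the averages, or zero if there is none.

On the good event $A$ itself qualifies, so $\widehat A$ and $A$ agree to within $\delta/2$ on the grid. Part 1 of Lemma B.1 then gives (2). The number of queries is at most $(1+\sigma^2)(nd/\epsilon)^{CK}$. ∎

## E Core Tool: Guard Rows

### E.1 Two Groups of Rows

To adjust plain and weighted moments independently, we need two groups of rows whose targets are well separated.

**Lemma E.1.** Let $n\ge8$, $m_0=\lfloor n/8\rfloor$ and $b\in\mathbb R^n$. There are disjoint sets $I_0,I_1\subseteq[n]$ of size $m_0$ and real numbers $u_0,u_1,\beta_i$ such that

- $b_i=u_0+u_1\beta_i$ on $I_0\cup I_1$;
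- $|\beta_i|\le1$ on $I_0$, and $|\beta_i|\ge2$ on $I_1$.

*Proof.* Let $[u_0-u_1,u_0+u_1]$ be a shortest interval containing at least $2m_0$ entries of $b$. If $u_1=0$, split $2m_0$ of these indices into $I_0$ and $I_1$, and set $\beta_i=0$ and $\beta_i=2$ respectively.

Otherwise set $\beta_i=(b_i-u_0)/u_1$, and take $I_0$ inside the interval. The interval $[u_0-2u_1,u_0+2u_1]$ is a union of three intervals shorter than $2u_1$, so it contains fewer than $6m_0$ entries. Choose $I_1$ outside it. ∎

Fix these sets and numbers. For $I\subseteq I_0$ and $s,\widetilde s\in[-1,1]^I$, define
$$\mathcal D(s,\widetilde s):=\sum_{j=1}^2\Big(\Big|\sum_{i\in I}(s_i^j-\widetilde s_i^{\,j})\Big|+\Big|\sum_{i\in I}\beta_i(s_i^j-\widetilde s_i^{\,j})\Big|\Big)+\sum_{i\in I}\big(|s_i|^3+|\widetilde s_i|^3\big).$$

### E.2 Exact Cancellation

**Lemma E.2 (Formal version of Lemma 5.1).** There is an absolute $C_1\ge1$ with the following property. Suppose that

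- $k\ge2$ is an integer and $D\ge1$;
- $I\subseteq I_0$ and $|I_0\setminus I|\ge C_1(k+D)$;
- $s^{(1)},\dots,s^{(J)}\in[-1,1]^I$ satisfy $\mathcal D(s^{(l)},s^{(1)})\le D$ for all $l$.

Then there are a set $G\subseteq(I_0\cup I_1)\setminus I$ with $|G|\le C_1(k+D)$, and vectors $t^{(1)},\dots,t^{(J)}\in[-k,k]^n$ supported on $I\cup G$, that satisfy the following.

- **Part 1.** $t^{(l)}=s^{(l)}$ on $I$.
- **Part 2.** $\sum_{i\in G}(t_i^{(l)})^2\le C_1(k^3+D)$, and $|t_i^{(l)}-t_i^{(1)}|\le1$ for $i\in G$.
- **Part 3.** For $0\le j\le k$, the sums $\sum_i(t_i^{(l)})^j$ and $\sum_ib_i(t_i^{(l)})^j$ do not depend on $l$.

*Proof.* We give each $i\in I\cup G$ an angle $\theta_i$ and put $t_i=k\sin\theta_i$. On $I$ we take $\theta_i=\arcsin(s_i^{(l)}/k)$, which gives Part 1. Let
$$W(\theta)=\Big(\frac{\sin(k\theta/2)}{k\sin(\theta/2)}\Big)^4.$$
This is a trigonometric polynomial of degree below $2k$. It satisfies $0\le W\le\min\{1,(\pi/(k|\theta|))^4\}$ on $[-\pi,\pi]$, and $W\ge\sin^41>1/2$ for $|\theta|\le2/k$.

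Let $\mathcal E$ be the space of pairs $(p,q)$ of real trigonometric polynomials of degree at most $k$ and mean zero, with norm
$$\|(p,q)\|=\int_{-\pi}^\pi W\cdot(|p'|+|q'|)\,d\theta.$$
Write $\|\cdot\|_*$ for the dual norm. Put $U=Wp'$ and $V=Wq'$. Both have degree at most $3k$.

**Step 1: The effect of changing the secret.** For $0\le j\le2$, Fact A.1 gives $\|U^{(j)}\|_\infty\le(3k)^{j+1}\|U\|_1$ and $\|W^{(j)}\|_\infty\le(2k)^j$. Applying the quotient rule to $p'=U/W$ yields
$$|p^{(j)}(\theta)|\le Ck^j\|U\|_1\qquad(|\theta|\le2/k,\ 1\le j\le3).$$
On $[-1,1]$, the function $\arcsin(s/k)$ has absolute value at most $2/k$, and its first three derivatives are $O(1/k)$. So the first three derivatives of $P(s)=p(\arcsin(s/k))$ are at most $C\|(p,q)\|$ in absolute value. The same holds for $Q(s)=q(\arcsin(s/k))$.

Define $y_l\in\mathcal E^*$ by
$$y_l(p,q)=\sum_{i\in I}\Big((P+\beta_iQ)(s_i^{(1)})-(P+\beta_iQ)(s_i^{(l)})\Big).$$
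Expand $P$ and $Q$ to second order at $0$, and use $|\beta_i|\le1$ in the remainders. This gives $\|y_l\|_*\le C_2D$ for an absolute $C_2$. Put $\mu=64C_2D$.

**Step 2: Placing the guards.** Divide the circle into $400k$ closed arcs $\Gamma_j$ of length $\ell=\pi/(200k)$, centered at $j\ell$ for $-200k<j\le200k$. Let $W_j=\max_{\Gamma_j}W$, so that $0<W_j\le C(1+|j|)^{-4}$.

Assign $\lceil\mu W_j\rceil$ pairs of indices to $\Gamma_j$. Each pair has one index from $I_0\setminus I$ and one from $I_1$, and no index is used twice. These indices form $G$. We have $|G|\le800k+C\mu$, so enough indices are available when $C_1$ is large.

Each guard's angle will stay in its arc. On $\Gamma_j$, the function $k\sin\theta$ varies by less than $1$ and has absolute value at most $\min\{k,1+|j|\}$. Hence
$$\sum_{i\in G}t_i^2\le2\sum_j(1+\mu W_j)\min\{k,1+|j|\}^2\le800k^3+C\mu,$$
which gives Part 2.

**Step 3: A sampling inequality.** Let each guard have any angle $\theta_i$ in its arc, and put $\psi_i=p'(\theta_i)+\beta_iq'(\theta_i)$. We claim that
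$$\sum_{i\in G}|\psi_i|\ge\gamma\,\|(p,q)\|,\qquad\gamma:=\frac{\mu}{8\ell}.\tag{3}$$

Take a pair $(i,i')$ assigned to $\Gamma_j$, with $i\in I_0$. Put $X=U+\beta_iV$ and $Y=U/\beta_{i'}+V$. This linear system has determinant $1-\beta_i/\beta_{i'}\ge1/2$, and solving it gives $|U|+|V|\le4(|X|+|Y|)$.

On $\Gamma_j$, each of $X,Y$ varies by at most $o_j:=\int_{\Gamma_j}(|U'|+|V'|)$. Also $|X(\theta_i)|\le W_j|\psi_i|$ and $|Y(\theta_{i'})|\le W_j|\psi_{i'}|$. Therefore
$$\frac1\ell\int_{\Gamma_j}(|U|+|V|)\le4W_j(|\psi_i|+|\psi_{i'}|)+8o_j.$$
Average over the pairs of $\Gamma_j$, of which there are at least $\mu W_j$, and sum over $j$. Fact A.1 gives $\sum_jo_j\le3k\|(p,q)\|$, so
$$\frac1\ell\|(p,q)\|\le\frac4\mu\sum_{i\in G}|\psi_i|+24k\|(p,q)\|.$$
Since $24k\le1/(2\ell)$, this proves (3).

**Step 4: Moving the guards.** Let $\bar\theta_i$ be the center of the arc of guard $i$. For $v\in[-\ell/2,\ell/2]^G$, define $\Phi(v)\in\mathcal E^*$ by
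$$\Phi(v)(p,q)=\sum_{i\in G}\Big((p+\beta_iq)(\bar\theta_i+v_i)-(p+\beta_iq)(\bar\theta_i)\Big).$$
The derivative of $\Phi$ in direction $w$ is the functional $(p,q)\mapsto\sum_iw_i\psi_i$. By (3) and the Hahn–Banach theorem, at every $v$ each $z\in\mathcal E^*$ equals $\Phi'(v)w$ for some $w$ with $\|w\|_\infty\le\|z\|_*/\gamma$.

Fix $l$, and let $v$ minimize
$$\Psi(v)=\|\Phi(v)-y_l\|_*+\tfrac\gamma2\|v\|_\infty$$
over the box. From $\Psi(v)\le\Psi(0)=\|y_l\|_*$ we get $\|v\|_\infty\le2C_2D/\gamma=\ell/4$. So $v$ is an interior point.

Suppose that $z=y_l-\Phi(v)$ is nonzero, and choose $w$ as above. For small $\tau>0$,
$$\Psi(v+\tau w)\le(1-\tau)\|z\|_*+o(\tau)+\tfrac\gamma2\|v\|_\infty+\tfrac\tau2\|z\|_*<\Psi(v),$$
a contradiction. Hence $\Phi(v)=y_l$. For the vector $t^{(l)}$, give guard $i$ the angle $\bar\theta_i+v_i$.

The equation $\Phi(v)=y_l$ says that $\sum_{i\in I\cup G}(p+\beta_iq)(\theta_i)$ does not depend on $l$. This remains true when constants are added to $p$ and $q$. For $j\le k$, the function $(k\sin\theta)^j$ is a trigonometric polynomial of degree at most $k$. Taking it as $p$, and then as $q$, and using $b_i=u_0+u_1\beta_i$, proves Part 3. ∎

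## F Main Result of Defense

### F.1 Anchor Rows

**Lemma F.1 (Formal version of Lemma 5.2).** Suppose that

- $\|b\|_\infty\le1$ and $0<2\varrho\le\omega\le1$;
- $a,\widetilde a\in\mathbb R^n$ both equal $\omega$ in one common coordinate and $-\omega$ in another, and all their other entries lie in $[-\varrho,\varrho]$;
- $\sum_ia_i^j=\sum_i\widetilde a_i^j$ and $\sum_ib_ia_i^j=\sum_ib_i\widetilde a_i^j$ for $0\le j\le k$;
- $\tau:=2n(2\varrho/\omega)^k\le1/2$.

Then $\|g(ae_1^\top,x)-g(\widetilde ae_1^\top,x)\|_2\le C\tau$ for every $x\in\mathbb R^d$.

*Proof.* Let $z$ be the first coordinate of $x$. For $j\in\{0,1\}$, put $Z_j(z)=\sum_ia_i^je^{a_iz}$ and $B_j(z)=\sum_ib_ia_i^je^{a_iz}$. Only the first coordinate of the gradient can be nonzero. It equals
$$\frac{Z_1(2z)}{Z_0(z)^2}-\frac{Z_0(2z)Z_1(z)}{Z_0(z)^3}-\frac{B_1(z)}{Z_0(z)}+\frac{B_0(z)Z_1(z)}{Z_0(z)^2}.\tag{4}$$

Compare each of $Z_0,Z_1,B_0,B_1$ with its counterpart for $\widetilde a$. The anchors cancel. For the other entries, the Taylor polynomials of degree $k-1$ of the exponentials cancel after summation. Each difference is therefore at most
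$$2n\frac{(\varrho|z|)^k}{k!}e^{\varrho|z|}=\tau\,\frac{(\omega|z|/2)^k}{k!}e^{\varrho|z|}\le\tau e^{\omega|z|}\le\tau Z_0(z),$$
where the second step uses $\varrho\le\omega/2$ and the last uses the anchors. At $2z$, the differences are at most $\tau Z_0(2z)\le\tau Z_0(z)^2$.

Let $\zeta=Z_0(z)$, computed from $a$. For both vectors, divide the four sums at $z$ by $\zeta$ and the two sums at $2z$ by $\zeta^2$. This leaves (4) unchanged. For $a$, the six resulting numbers lie in $[-1,1]$, and the one in the denominators equals $1$. For $\widetilde a$, each differs by at most $\tau\le1/2$. Expression (4) is Lipschitz on this region with an absolute constant. ∎

### F.2 The Hard Inputs

*Proof of Part 1 of Theorem 5.3.* In both cases below, $|I|=m$ with $n/20\le m\le m_0/2$. Thus $|I_0\setminus I|\ge m$, and Lemma E.2 has enough indices once $C_1(k+D)\le m$.

We multiply its vectors $t^{(l)}$ by a scale $h$, and set two fixed coordinates outside $I_0\cup I_1$ to $\pm\omega$. Call the results $a^{(l)}$, and put $A_l=a^{(l)}e_1^\top$. Lemma F.1 will apply with $\varrho=hk$. Throughout, $n$ is sufficiently large.

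**Case 1: $\epsilon\le\epsilon_1$, for a small absolute $\epsilon_1$.** Take $J=2$, $s^{(1)}=0$ and $s^{(2)}=\zeta\mathbf 1$, with
$$\zeta=\frac1{20C_1},\qquad D=5m\zeta,\qquad k=\lfloor c_1\kappa(\epsilon)\rfloor,\qquad h=\frac{6\epsilon}{\zeta\sqrt m},\qquad\omega=\frac12.$$
Then $\mathcal D(s^{(2)},s^{(1)})\le D$. For a small absolute $c_1$, we have $|G|\le C_1(k+D)\le m/2$.

*Norm.* Since $k^3\le c_1^3n/\epsilon^2$,
$$\|a^{(l)}\|_2^2\le\tfrac12+h^2\big(m\zeta^2+C_1(k^3+D)\big)\le\tfrac12+C\epsilon_1^2+Cc_1^3\le1$$
for small $c_1$ and $\epsilon_1$.

*Distance.* The vector $a^{(1)}$ has at most $m/2+2\le2m/3$ nonzero entries. The vector $a^{(2)}$ has at least $m$ entries equal to $h\zeta$ and at least $m$ equal to $0$. Any permutation pairs at least $m/3$ entries of each kind with zeros of $a^{(1)}$. Hence
$$\operatorname{dist}(A_1,A_2)^2\ge\frac m3\min_{v\in\mathbb R}\big((h\zeta-v)^2+v^2\big)=\frac{mh^2\zeta^2}6=6\epsilon^2.$$
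So no matrix is within $\epsilon$ of both inputs. Part 2 of Lemma E.2 also gives $\|A_1-A_2\|_F^2\le h^2(m\zeta^2+|G|)\le C\epsilon^2$.

*Gradients.* We have $\varrho=hk\le C(\epsilon^2/n)^{1/6}$, so $2\varrho/\omega\le(\epsilon/n)^{1/7}$. By Lemma F.1, the gradients differ by at most $Cn(\epsilon/n)^{k/7}\le(\epsilon/n)^{k/8}$.

**Case 2: $\epsilon_1<\epsilon\le\epsilon_0$.** Constants may now depend on $\epsilon_0$. It suffices to make the gradients differ by at most $n^{-\Omega(n^{1/3})}$. We use secrets of equal norm whose entries have different scales.

Put $\eta=(1-\epsilon_0)/5$, $J=\lceil6/\eta\rceil$ and $\zeta=\eta^2/(4C_1)$. Let $m$ be a multiple of $2\cdot4^J$. Number the elements of $I$ as $1,\dots,m$ so that $\beta_1\le\dots\le\beta_m$. For $l\in[J]$, set
$$s_i^{(l)}=\begin{cases}(-1)^{i/4^l}\,\zeta\,2^{l-J}&\text{if }4^l\text{ divides }i,\\0&\text{otherwise.}\end{cases}$$
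Each secret has sum $0$ and squared norm $H:=m\zeta^24^{-J}=\Theta(n)$. Moreover,
$$\Big|\sum_i\beta_is_i^{(l)}\Big|\le2\zeta,\qquad0\le\sum_i\beta_i(s_i^{(l)})^2-\zeta^24^{-J}\sum_i\beta_i\le2\zeta^2,\qquad\sum_i|s_i^{(l)}|^3\le\zeta H.$$
The first bound holds because an alternating sum of a monotone sequence in $[-1,1]$, with an even number of terms, is at most $2$ in absolute value. For the second, compare each $\beta_i$ with the last value in its block of length $4^l$; the ranges of the blocks sum to at most $2$. So we may take $D=6+2\zeta H$.

Let $k=\lfloor(\eta^2H/(4C_1))^{1/3}\rfloor=\Theta(n^{1/3})$. Then $C_1(k^3+D)\le\eta^2H\le m$. Take $h=(1-2\eta)/\sqrt H$ and $\omega=\eta/2$.

*Norm.* Let $S_l\in\mathbb R^n$ be $s^{(l)}/\sqrt H$ padded with zeros, which is a unit vector. The scaled guards have norm at most $\eta$, and so do the anchors. Therefore
$$\|a^{(l)}-(1-2\eta)S_l\|_2\le2\eta,\tag{5}$$
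and in particular $\|a^{(l)}\|_2\le1$.

*Distance.* Fix any matrix $\widehat A$. Center its first column and divide by $1-2\eta$ to obtain a vector $w$. Suppose that $\operatorname{dist}(\widehat A,A_l)\le\epsilon_0=1-5\eta$. Since $w$ and $S_l$ both have sum zero, (5) gives a permutation $\Pi$ with
$$\|w-\Pi S_l\|_2\le\frac{1-3\eta}{1-2\eta}\le1-\eta.$$
Write $\downarrow$ for decreasing rearrangement. Sorting does not increase distance, so $\|w^\downarrow-S_l^\downarrow\|_2\le1-\eta$. Hence $w\ne0$, and the unit vector $u=w^\downarrow/\|w\|_2$ satisfies
$$\langle u,S_l^\downarrow\rangle^2\ge1-(1-\eta)^2\ge\eta.$$

The vector $S_l^\downarrow$ begins with $m/(2\cdot4^l)$ entries equal to $2^l/\sqrt m$, ends with their negatives, and is zero in between. Thus $\langle S_l^\downarrow,S_{l'}^\downarrow\rangle=2^{-|l-l'|}$. This Gram matrix has row sums at most $3$, so $\sum_l\langle u,S_l^\downarrow\rangle^2\le3$. At most $3/\eta\le J/2$ inputs can therefore be within $\epsilon_0$ of $\widehat A$.

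*Gradients.* We have $\varrho=hk=O(n^{-1/6})$, so Lemma F.1 bounds the differences by $Cn\cdot n^{-k/7}\le n^{-k/8}$. ∎

### F.3 The Number of Gradients

*Proof of Part 2 of Theorem 5.3.* Let $\delta=(\epsilon/n)^{c\kappa(\epsilon)}$ be the bound from Part 1. Two Laplace laws of scale $\sigma$ whose centers differ by $s$ have Kullback–Leibler divergence
$$e^{-|s|/\sigma}+|s|/\sigma-1\le s^2/(2\sigma^2).$$
Part 1 holds at every weight. By the chain rule, the transcripts of any adaptive attack on $A_l$ and $A_1$ have divergence at most $T\delta^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $\sqrt T\delta/(2\sigma)$. For an $\epsilon$-accurate attack,
$$\frac23\le\frac1J\sum_l\Pr_{A_l}[\operatorname{dist}(\widehat A,A_l)\le\epsilon]\le\frac1J\sum_l\Pr_{A_1}[\operatorname{dist}(\widehat A,A_l)\le\epsilon]+\frac{\sqrt T\delta}{2\sigma}\le\frac12+\frac{\sqrt T\delta}{2\sigma},$$
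where the last step uses the separation in Part 1. Thus $T\ge\sigma^2/(9\delta^2)\ge\sigma^2/\delta$ for large $n$. ∎

*Proof of Corollary 5.5.* If $\lfloor k/11\rfloor\ge n^{1/3}$, the upper bound is Lemma C.2 with $r=1$, since sorting gives the best matching. Otherwise $k=O(n^{1/3})$, and the bound $2$ suffices.

For the lower bound, let $k\le c_1n$ and use Case 1 with $\epsilon=\min\{\epsilon_1,(c_1^3n/k^3)^{1/2}\}$. Then $c_1\kappa(\epsilon)\ge k$. The two vectors share their first $k$ power sums and remain at distance at least $\sqrt6\,\epsilon$ after sorting. ∎
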